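# A short proof for the inverse optimal value problem on minimum spanning tree under unit $l_\infty$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $T^0$ be a spanning tree of a connected network with $n\ge 2$ vertices, $m$ edges and real edge weights. The weights are to be changed, without bounds or sign restrictions, so that $T^0$ becomes a minimum spanning tree of prescribed weight $K$ and the largest change is as small as possible. Zhang, Guan and Zhang characterized optimal solutions of this problem and solved it in $O(mn)$ time. We give a short, self-contained proof of their result. One chain of inequalities, summed over the tree, yields both the lower bound and the optimality condition, and one linear interpolation yields an optimal solution. The proof covers every real $K$ and needs no separate treatment of cut edges.

**Keywords** Minimum spanning tree · $l_\infty$ norm · Inverse optimal value problem · Fundamental cut

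## 1 Introduction

Let $G=(V,E,\boldsymbol w)$ be a connected undirected network with $n\ge2$ vertices, edge set $E=\{e_1,\dots,e_m\}$ and weight vector $\boldsymbol w\in\mathbb R^m$. Write $\Gamma$ for the family of its spanning trees, and put $\boldsymbol x(T)=\sum_{e_i\in T}x_i$. Given $T^0\in\Gamma$ and $K\in\mathbb R$, the inverse optimal value problem on minimum spanning tree under unit $l_\infty$ norm ($\mathbf{IOVMST}_\infty$) is

$$
\begin{aligned}
\min_{\boldsymbol x\in\mathbb R^m}\ &\max_{e_i\in E}|x_i-w_i|\\
\text{s.t. }\ &\boldsymbol x(T^0)=K,\\
&\boldsymbol x(T)\ge K,\qquad T\in\Gamma .
\end{aligned}\tag{1.1}
$$

Thus $\boldsymbol x$ is feasible exactly when it makes $T^0$ a minimum spanning tree (**MST**) of weight $K$.

Zhang, Guan and Zhang [11] introduced this problem under the assumption $K<\boldsymbol w(T^0)$. Their main result consists of a necessary and sufficient optimality condition, the optimal value, and an $O(mn)$ algorithm. They obtain the condition from a perturbation argument with four cases, carried out in two settings. They then construct optimal solutions in seven cases, and handle cut edges by a further modification.

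Later work considered variants with bounds on the new weights. Zhang et al. [10] solved the lower bounded problem in $O(mn)$ time. Jia et al. [3] solved the bounded problem under weighted $l_\infty$ norm in $O(m^2\log n)$ time. Our description of these two papers follows the account in [12].

Without a prescribed value $K$, the problem is the inverse MST problem under $l_\infty$ norm, studied by Sokkalingam et al. [6]. Its optimal value is half the largest violation of the MST optimality conditions. Bérczi et al. [2, Theorem 3.3] give a matroid version of this fact. The same half-violation formula, together with pointwise bounds on the optimal solutions, is classical in $l_\infty$ isotonic regression [7, 9].

This paper gives a new proof of the main result of [11], and several of its ingredients are due to others. The three quantities that determine the optimal value and the device of raising all non-tree weights come from [11]. So does the interval containing each tree weight, which is used there to classify edges before perturbing them. Summing the bounds that a budget imposes on single edges is a familiar step; Zhang et al. [12, Sect. 2.3] use it for shortest paths on trees.

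The simplification has three parts.

1. Each tree edge is counted in its own fundamental cut, so no edges are exceptional.
2. The intervals are summed over the tree, so the optimality condition is just the equality case of a sum of inequalities. No perturbation is needed.
3. All tree weights are placed at the same relative position in their intervals, so one formula replaces the seven constructions.

We know of no earlier proof of the result along these lines.

Section 2 proves the formula for the optimal value and the optimality condition. Section 3 gives the algorithm and its running time, Section 4 works through an example, and Section 5 concludes.

## 2 Properties of an optimal solution of the problem IOVMST$_\infty$

We begin with notation. For $e_i\in T^0$, let $C_i$ be the set of all edges of $G$ joining the two components of $T^0-e_i$. This fundamental cut contains $e_i$ and no other edge of $T^0$. Let

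$$
b_i=\min_{e_j\in C_i}w_j ,
$$

so that $b_i\le w_i$. Define

$$
\delta=\max_{e_i\in T^0}(w_i-b_i)\ge 0,\qquad
\lambda_1=\frac{\boldsymbol w(T^0)-K}{n-1},\qquad
\lambda_2=\frac{K-\boldsymbol b(T^0)}{n-1}. \tag{2.1}
$$

The only fact about spanning trees that we need is the textbook cut criterion [1]. We include its proof for completeness.

**Lemma 1** *$T^0$ is an MST under $\boldsymbol x$ if and only if $x_i\le x_j$ for all $e_i\in T^0$ and $e_j\in C_i$.*

*Proof* If $x_j<x_i$ for such a pair, then $T^0-e_i+e_j$ is a lighter spanning tree. Conversely, assume the inequalities, and let $T$ be an MST sharing as many edges as possible with $T^0$. Suppose that $e_i\in T^0\setminus T$. The path in $T$ between the ends of $e_i$ contains an edge $e_j\in C_i$, and $e_j\notin T^0$ because $e_j\neq e_i$. Then $T-e_j+e_i$ is an MST sharing more edges with $T^0$, a contradiction. Hence $T=T^0$. □

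We can now prove the main theorem.

**Theorem 2** *Let $K$ be any real number.*

*(i) Problem (1.1) has an optimal solution, and its optimal value is*
$$\lambda^*=\max\{\delta/2,\ \lambda_1,\ \lambda_2\}.$$

*(ii) A feasible solution $\boldsymbol x$ with objective value $\lambda$ is optimal if and only if at least one of the following holds:*

- *(a) $\lambda=\delta/2$;*
- *(b) $x_i=w_i-\lambda$ for all $e_i\in T^0$;*
- *(c) $x_i=b_i+\lambda$ for all $e_i\in T^0$.*

*Proof* Let $\boldsymbol x$ be feasible with objective value $\lambda$. For $e_i\in T^0$, choose $e_j\in C_i$ with $w_j=b_i$. Lemma 1 gives $x_i\le x_j\le w_j+\lambda$, and so

$$
w_i-\lambda\ \le\ x_i\ \le\ b_i+\lambda\qquad(e_i\in T^0). \tag{2.2}
$$

Comparing the two ends gives $\lambda\ge\delta/2$. Summing over $T^0$ gives

$$
\boldsymbol w(T^0)-(n-1)\lambda\ \le\ K\ \le\ \boldsymbol b(T^0)+(n-1)\lambda, \tag{2.3}
$$

that is, $\lambda\ge\lambda_1$ and $\lambda\ge\lambda_2$. Hence $\lambda\ge\lambda^*$.

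To attain this bound, note that $\lambda^*\ge\lambda_1,\lambda_2$, so (2.3) holds with $\lambda=\lambda^*$. We can therefore choose $t\in[0,1]$ such that the vector

$$
w_i^*=\begin{cases}(1-t)(w_i-\lambda^*)+t\,(b_i+\lambda^*), & e_i\in T^0,\\[2pt] w_i+\lambda^*, & e_i\notin T^0\end{cases} \tag{2.4}
$$

satisfies $\boldsymbol w^*(T^0)=K$. Since $2\lambda^*\ge\delta\ge w_i-b_i$, we have

$$
w_i-\lambda^*\ \le\ w_i^*\ \le\ b_i+\lambda^*\ \le\ w_j+\lambda^*\qquad(e_i\in T^0,\ e_j\in C_i).
$$

For $e_j\ne e_i$, the last term is $w_j^*$, so $\boldsymbol w^*$ is feasible by Lemma 1. For $e_j=e_i$, the chain says $|w_i^*-w_i|\le\lambda^*$. Each non-tree weight changes by $\lambda^*\ge0$. Thus $\boldsymbol w^*$ is optimal, which proves (i).

For (ii), we have seen that $\lambda$ is at least each of $\delta/2,\lambda_1,\lambda_2$. By (i), $\boldsymbol x$ is optimal exactly when $\lambda$ equals one of them. Now $\lambda=\lambda_1$ means that the left inequality in (2.3) is tight. This happens exactly when every left inequality in (2.2) is tight, which is (b). The right inequalities show in the same way that $\lambda=\lambda_2$ is equivalent to (c). □

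**Remark 3** We check that Theorem 2 contains the corresponding statements of [11]. The symbols $\Omega_i,\Theta_i,\Omega^0,\Theta^0,j_i,ED,EM,EU$ below are those of that paper.

- *The parameters.* We have $\Omega_i=C_i\setminus\{e_i\}$. Hence $b_i=w_{j_i}$ when $\Theta_i\neq\emptyset$, and $b_i=w_i$ when $e_i\in\Theta^0\cup\Omega^0$. So $\lambda_1$ and $\lambda_2$ are the quantities in [11, (2.7)], including the modification for cut edges in [11, Sect. 3.2]. Our $\delta$ is the positive part of theirs. This makes no difference under their assumption $K<\boldsymbol w(T^0)$, because every feasible solution then has $\lambda\ge\lambda_1>0$.
- *The optimal value.* Part (i) gives the values in [11, Theorems 10 and 11].
- *The optimality condition.* Suppose $\lambda>\delta/2$, so that each interval in (2.2) has positive length. The sets $ED$, $EM$ and $EU$ consist of the tree edges whose weights lie at the left end, in the interior and at the right end of their intervals. Thus (b) reads $EU\cup EM=\emptyset$ and (c) reads $ED\cup EM=\emptyset$. Part (ii) therefore gives [11, Theorems 7 and 9], and with them [11, Theorems 4 and 8, Corollary 5]. It does so without assuming that $G$ has no cut edges or that all non-tree weights have been raised by $\lambda$.

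## 3 An algorithm for the problem IOVMST$_\infty$

The algorithm finds the cut minima $b_i$ and then evaluates (2.4).

---

**Algorithm 1** Solving the problem $\mathbf{IOVMST}_\infty$

**Input:** A connected network $G=(V,E,\boldsymbol w)$, a spanning tree $T^0$ and a real number $K$.

**Output:** The optimal value $\lambda^*$ and an optimal solution $\boldsymbol w^*$.

1. For each $e_i\in T^0$, label the vertices by their component in $T^0-e_i$. Let $b_i$ be the least weight of an edge whose ends have different labels.
2. Compute $\delta,\lambda_1,\lambda_2$ by (2.1), and set $\lambda^*:=\max\{\delta/2,\lambda_1,\lambda_2\}$.
3. Set $L:=\boldsymbol w(T^0)-(n-1)\lambda^*$ and $U:=\boldsymbol b(T^0)+(n-1)\lambda^*$. Set $t:=(K-L)/(U-L)$ if $U>L$, and $t:=0$ otherwise.
4. Return $\lambda^*$ and the vector $\boldsymbol w^*$ in (2.4).

---

As usual, an arithmetic operation or a comparison counts as one step.

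**Theorem 4** *Algorithm 1 solves problem (1.1) in $O(mn)$ time and is strongly polynomial.*

*Proof* Since $L\le K\le U$, Step 3 gives $t\in[0,1]$ with $\boldsymbol w^*(T^0)=(1-t)L+tU=K$. The output is therefore optimal by the proof of Theorem 2. Step 1 takes $O(m)$ time for each of the $n-1$ tree edges, and Steps 2–4 take $O(m)$ time in total. Every number computed arises from sums of input numbers by a bounded number of further operations. For rational input, all these numbers thus have polynomial size. □

This is the bound of [11, Theorem 12 and Corollary 13], and it completes the proof of their main result.

A known algorithm also speeds up Step 1. Tarjan [8] showed that, given a connected network and an MST of it, one can find for every tree edge the least weight of a non-tree edge in its fundamental cut ($\infty$ if there is none) in total time $O(m\,\alpha(m,n))$. Here $\alpha$ is the inverse Ackermann function; see also [4, Sect. 1.1]. We use this result only in the following corollary.

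**Corollary 5** *Problem (1.1) can be solved in $O(m\,\alpha(m,n))$ time.*

*Proof* Temporarily give the edges of $T^0$ weights smaller than all the original weights, so that $T^0$ is an MST. The non-tree weights are unchanged, so Tarjan's algorithm returns $s_i=\min\{w_j: e_j\in C_i\setminus\{e_i\}\}$ for every $e_i\in T^0$. Set $b_i=\min\{w_i,s_i\}$ and run Steps 2–4. □

## 4 A computational example

We take the network of [11, Example 3], which has $n=11$ and $m=17$. The data for the ten tree edges are as follows.

| Tree edge $e_i$ | $e_1$ | $e_2$ | $e_3$ | $e_4$ | $e_8$ | $e_9$ | $e_{12}$ | $e_{13}$ | $e_{15}$ | $e_{16}$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $w_i$ | 3 | 4 | 3 | 3 | 5 | 5 | 5 | 5 | 4 | 4 |
| A lightest edge of $C_i$ | $e_1$ | $e_7$ | $e_3$ | $e_7$ | $e_7$ | $e_{17}$ | $e_{17}$ | $e_{17}$ | $e_{17}$ | $e_{16}$ |
| $b_i$ | 3 | 1 | 3 | 1 | 1 | 1 | 1 | 1 | 1 | 4 |

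Here $\boldsymbol w(T^0)=41$, $\boldsymbol b(T^0)=17$ and $\delta=4$. For every $K$, therefore,

$$
\lambda^*=\max\Big\{2,\ \frac{41-K}{10},\ \frac{K-17}{10}\Big\}.
$$

For $K=20$ we get $\lambda^*=2.1$ and $t=0$. For $K=38$ we get $\lambda^*=2.1$ and $t=1$. Both solutions agree with those in [11].

For $21\le K\le37$ we get $\lambda^*=2$ and $t=(K-21)/16$. Every non-tree weight increases by 2, and the tree weights, in the order of the table, become

$$
(1+4t,\ 2+t,\ 1+4t,\ 1+2t,\ 3,\ 3,\ 3,\ 3,\ 2+t,\ 2+4t).
$$

This one expression covers $K=27,29,30,31,35$, which require five different branches of the algorithm in [11]. Optimal solutions need not be unique in this range, and ours differ from those listed there.

## 5 Conclusions and further research

We have reproved the optimality condition, the optimal value and the $O(mn)$ bound of [11] from the single chain of inequalities (2.2) and the interpolation (2.4). The only nontrivial computation is that of the fundamental cut minima. Standard sensitivity analysis therefore lowers the running time to $O(m\,\alpha(m,n))$.

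Our results concern the unit $l_\infty$ norm with unrestricted new weights. Under a weighted norm, the edge that limits a tree weight from above may change with $\lambda$. It would be interesting to see whether the same approach, combined with parametric search [5], gives a shorter and faster treatment of the bounded weighted problem in [3].
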